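\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{cond}{Condition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}

\title{On PWM estimators in the block maxima method:\\ an elementary proof of asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block maxima follow an extreme value distribution only approximately. Ferreira and de Haan [\textit{Ann. Statist.} (2015) \textbf{43} 276--298] showed that the probability weighted moment (PWM) estimators are nevertheless asymptotically normal under a second-order condition, and they identified the bias. We give a short proof under the same hypotheses. An exact identity reduces the problem to the ordinary central limit theorem, and a telescoping sum bounds the remainder. Neither a weighted Gaussian approximation nor a uniform second-order inequality is quoted.

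We also give an elementary proof of their expansion of the quantile process, with a necessary correction to one exponent in its error term.
\end{abstract}

\section{Introduction}

In the \textit{block maxima} (BM) method, a sample is cut into $k$ blocks of length $m$ and an extreme value distribution is fitted to the $k$ maxima. A common way to do the fitting is through the \textit{probability weighted moment} (PWM) estimators of Hosking, Wallis and Wood (1985). The main result of Ferreira and de Haan (2015), henceforth FdH, is that these estimators are asymptotically normal when $k$ and $m$ both grow, with an explicit bias caused by the finite block length. They first expand the quantile process of the maxima in a weighted uniform norm, and then integrate the expansion.

Other routes have been explored since: Bobbia, Dombry and Varron (2019) couple the data with a sample from the limit model and transfer limit theorems through Wasserstein bounds; B\"ucher and Zanger (2021) treat disjoint and sliding blocks of a time series by empirical processes; B\"ucher and Staud (2023) prove limit theorems for U-statistics of block maxima, with a PWM as an example; Ben-Hamou, Naveau and Thomas (2023) use the U-statistic form of the PWMs for nonasymptotic bounds.

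Our proof rests on two observations.
\begin{itemize}
\item The block maxima can be written as $V(mZ_i)$, with $V$ monotone and $Z_i$ unit Fr\'echet. A sample PWM is then a positive linear functional of $V(m\,\cdot)$, and this functional does not involve $m$. The second-order expansion of $V$ can be inserted term by term.
\item The approximations to $V$ given by the second-order condition all lie in one three-dimensional space. In that space, convergence in measure implies convergence in a weighted uniform norm. This yields the only estimate of the remainder that we need.
\end{itemize}
The first observation combines the coupling and U-statistic ideas of the papers just mentioned. The second replaces the uniform theory of second-order regular variation.

Section~2 contains the conditions and the three theorems, numbered as in FdH. Section~3 compares the argument with earlier ones, and Section~4 contains the proofs. The Appendix settles two side questions about the quantile expansion. The applications in FdH to high quantiles and to the comparison with the peaks-over-threshold method are not revisited.

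\section{The estimators and their properties}

Take i.i.d.\ observations with distribution function $F$. Let $X_1,\dots,X_k$ be the maxima of $k$ disjoint blocks of length $m$, with order statistics $X_{1,k}\le\dots\le X_{k,k}$, and let $n=mk$. For $t,x>0$, $\xi,\gamma\in\R$ and $\rho\le0$, put
\[
V(t)=F^{\leftarrow}(e^{-1/t}),\qquad h_\xi(x)=\frac{x^\xi-1}{\xi},\qquad
H(x)=H_{\gamma,\rho}(x)=\int_1^x u^{\gamma-1}h_\rho(u)\,du .
\]
Here and below, formulas are extended by continuity when a parameter is zero.

\begin{cond}[Second-order condition]\label{cond}
There are a positive function $a$ and a positive or negative function $A$, with $A(t)\to0$, such that the remainder $R_t$ defined by
\begin{equation}\label{second}
\frac{V(tx)-V(t)}{a(t)}=h_\gamma(x)+A(t)\{H(x)+R_t(x)\}
\end{equation}
satisfies $R_t(x)\to0$ as $t\to\infty$, for each $x>0$.
\end{cond}

As usual in this setting, $a$ and $|A|$ are regularly varying with indices $\gamma$ and $\rho$, and $F$ is in the domain of attraction of $G_\gamma(x)=\exp\{-(1+\gamma x)^{-1/\gamma}\}$ [de Haan and Ferreira (2006), Chapter~1 and Appendix~B]. Write $a_m=a(m)$ and $b_m=V(m)$. Limits are taken as $n\to\infty$, with
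\begin{equation}\label{growth}
m=m_n\to\infty,\qquad k=k_n\to\infty,\qquad \sqrt k\,A(m)\to\lambda\in\R .
\end{equation}

The sample PWMs of Landwehr, Matalas and Wallis (1979) are
\[
\beta_r=\frac1k\sum_{i=1}^k\frac{(i-1)\cdots(i-r)}{(k-1)\cdots(k-r)}\,X_{i,k},\qquad 0\le r<k,
\]
empty products being 1. Let
\[
D_r(\xi)=\frac{(r+1)^\xi\,\Gamma(1-\xi)-1}{\xi},\qquad \xi<1 .
\]
The PWM estimators $\hat\gamma$, $\hat a$, $\hat b$ solve
\begin{equation}\label{est}
(r+1)\beta_r=\hat b+\hat a\,D_r(\hat\gamma),\qquad r=0,1,2 .
\end{equation}
Since $D_r(\xi)-D_0(\xi)=\Gamma(1-\xi)h_\xi(r+1)$, this is the familiar system
\[
\frac{3^{\hat\gamma}-1}{2^{\hat\gamma}-1}=\frac{3\beta_2-\beta_0}{2\beta_1-\beta_0},\qquad
\hat a=\frac{\hat\gamma\,(2\beta_1-\beta_0)}{(2^{\hat\gamma}-1)\Gamma(1-\hat\gamma)},\qquad
\hat b=\beta_0+\hat a\,\frac{1-\Gamma(1-\hat\gamma)}{\hat\gamma}.
\]

\subsection{The quantile process}

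When $\gamma<0$, the function $A$ can be replaced by an asymptotically equivalent one so that, for all large $t$,
\begin{equation}\label{norm}
V(\infty)=V(t)+a(t)\{h_\gamma(\infty)+A(t)H(\infty)\};
\end{equation}
see the Appendix. This normalization is used only in the next theorem.

\begin{theo}\label{T1}
Assume Condition~\ref{cond} and \eqref{growth}. If $\gamma\le-1/2$, let $a$ and $A$ be chosen to satisfy \eqref{norm}. On a suitable probability space there are Brownian bridges $B_k$ such that, for every $\varepsilon>0$,
\begin{align*}
\sqrt k\left(\frac{X_{\lceil ks\rceil,k}-b_m}{a_m}-\frac{(-\log s)^{-\gamma}-1}{\gamma}\right)
&=\frac{B_k(s)}{s(-\log s)^{1+\gamma}}+\sqrt k\,A(m)\,H\Bigl(\frac1{-\log s}\Bigr)\\
&\quad+s^{-1/2-\varepsilon}(1-s)^{-1/2-\gamma-\varepsilon}\,o_P(1),
\end{align*}
uniformly for $1/(k+1)\le s\le k/(k+1)$.
\end{theo}

\begin{rem}\label{R1}
FdH state the expansion for a special pair $a_0,A_0$. That pair satisfies Condition~\ref{cond} and, if $\gamma<0$, also \eqref{norm}: let $x\to\infty$ in its defining inequality, their (8). So Theorem~\ref{T1} applies to it.

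Their error term is printed with the factor $(1-s)^{-1/2-\gamma-\rho-\varepsilon}$. If $\varepsilon+\rho>0$, that version follows from Theorem~\ref{T1} with $\varepsilon+\rho$ in place of $\varepsilon$. If $\varepsilon+\rho\le0$, it is false, as shown in the Appendix. Thus we obtain the printed statement in every case in which it holds. The next two theorems are unaffected.
\end{rem}

\subsection{Asymptotic normality}

\begin{theo}\label{T2}
Assume Condition~\ref{cond} and \eqref{growth}, with $\gamma<1/2$. Then, jointly for $r=0,1,2,\dots$,
\[
\sqrt k\left(\frac{(r+1)\beta_r-b_m}{a_m}-D_r(\gamma)\right)\to^d
Q_r:=(r+1)\int_0^1\frac{s^{r-1}B(s)}{(-\log s)^{1+\gamma}}\,ds+\lambda I_r(\gamma,\rho),
\]
where $B$ is a Brownian bridge, $I_r(\gamma,\rho)=\{D_r(\gamma+\rho)-D_r(\gamma)\}/\rho$ for $\rho<0$, and $I_r(\gamma,0)=D_r'(\gamma)$.
\end{theo}

For $r=1,2$, denote $D_r(\gamma)-D_0(\gamma)$ and its logarithmic derivative in $\gamma$ by
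\[
d_r=\Gamma(1-\gamma)\frac{(r+1)^\gamma-1}{\gamma},\qquad
\ell_r=\frac{\log(r+1)}{1-(r+1)^{-\gamma}}-\frac1\gamma-\frac{\Gamma'(1-\gamma)}{\Gamma(1-\gamma)} .
\]

\begin{theo}\label{T3}
With the hypotheses of Theorem~\ref{T2},
\[
\sqrt k\left(\hat\gamma-\gamma,\ \frac{\hat a}{a_m}-1,\ \frac{\hat b-b_m}{a_m}\right)\to^d(\Delta,\Lambda,\Xi),
\]
where
\begin{gather*}
\Delta=\frac1{\ell_2-\ell_1}\left(\frac{Q_2-Q_0}{d_2}-\frac{Q_1-Q_0}{d_1}\right),\\
\Lambda=\frac{Q_1-Q_0}{d_1}-\ell_1\Delta,\qquad
\Xi=Q_0-D_0'(\gamma)\Delta-D_0(\gamma)\Lambda .
\end{gather*}
\end{theo}

\begin{rem}
These are the limits found by FdH. At $\gamma=0$ the coefficient of $\Delta$ in $\Xi$ is $-\Gamma''(1)/2$. This agrees with their general formula; the factor $1/2$ is missing from their separate display for $\gamma=0$.
\end{rem}

\section{Comparison with earlier proofs}

\begin{itemize}
\item FdH quote two substantial results: a weighted Brownian bridge approximation from Cs\"org\H{o} and Horv\'ath (1993), and uniform second-order inequalities for $V$ and its auxiliary functions [Drees (1998); de Haan and Ferreira (2006), Theorem~B.3.10]. They expand $V$ around each point $m/(-\log s)$ to obtain Theorem~\ref{T1}. To reach Theorem~\ref{T2}, they then approximate the weights in $\beta_r$ and estimate two boundary integrals. Our proof of Theorem~\ref{T2} has none of these steps and does not use Theorem~\ref{T1}. Its outside tools are Potter's bound for a regularly varying function and the i.i.d.\ central limit theorem.

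\item The closest approach is that of Bobbia, Dombry and Varron (2019), who also avoid the quantile process. Their PWM result, Corollary~3.9, concerns exceedances with $\lambda=0$ and relies on the theory of L-statistics in the limit model. Their Section~3.3.3 indicates the BM analogue. For the Hill estimator they handle the bias by adding the second-order term to the coupled sample, as we do. We need no Wasserstein distance. Indeed, under Condition~\ref{cond} that distance can be infinite, since the lower tail of $F$ is unrestricted.

\item B\"ucher and Staud (2023) use the same kernel as we do, the maximum, in the more general setting of time series. Their Proposition~4.2 rests on a limit theorem for triangular arrays. It assumes that a moment of order greater than two of the normalized maxima stays bounded, and that the scaled bias converges. Here the central limit theorem is applied to a fixed distribution, no moment of $F$ is required, and the bias is computed.
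\end{itemize}

The auxiliary results below also have antecedents. The inequality in Lemma~\ref{L1} is a weak form of that of Drees (1998). Omey and Segers (2009) derive such bounds for any order from uniform convergence and representation theorems, and the dilation invariance that we use appears there in matrix form. Our direct proof borrows convergence in measure from the classical proofs of the uniform convergence theorem [Bingham, Goldie and Teugels (1987), Section~1.2], and it telescopes local approximations in the manner of Campanato (1964). Lemma~\ref{L2} is the projection argument of Hoeffding (1948). The passage from an unweighted to a weighted approximation in the proof of Theorem~\ref{T1} is also a classical device; cf.\ O'Reilly (1974).

\section{Proofs}

Let $U_1,\dots,U_k$ be i.i.d.\ uniform on $(0,1)$, and put $z(s)=1/(-\log s)$. The variables $Z_i=z(U_i)$ are unit Fr\'echet; $Z$ denotes a generic one. Since $V(mZ)$ has distribution function $F^m$ and $V$ is nondecreasing, we may take
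\[
X_{i,k}=V(mZ_{i,k}),\qquad i=1,\dots,k .
\]
The quantile function of $G_\gamma$ is $q=h_\gamma\circ z$, and $q'(s)=s^{-1}(-\log s)^{-1-\gamma}$.

We use weights of the form
\[
w(x)=\begin{cases}x^{c},&x\ge1,\\ x^{-\kappa},&0<x<1,\end{cases}
\qquad c>\gamma,\quad c\ne0,\quad \kappa>|\gamma+\rho|,
\]
where $c<0$ is allowed only if \eqref{norm} holds. The function $g=aA$ has regularly varying modulus of index $\gamma+\rho$. Hence Potter's bound [Bingham, Goldie and Teugels (1987), Theorem~1.5.6] gives, for small $\delta>0$ and all sufficiently large $t$ and $tx$,
\begin{equation}\label{potter}
|g(tx)/g(t)|\le2\max(x^{\gamma+\rho+\delta},x^{\gamma+\rho-\delta})\le2w(x).
\end{equation}

If $c>0$, let $L$ be the linear span of $1$, $h_\gamma$ and $H$. If $c<0$, let $L$ be the subspace of this span consisting of the functions that vanish at infinity. The span consists of all $f$ with $f'(x)=x^{\gamma-1}\{\alpha+\beta h_\rho(x)\}$ for some $\alpha,\beta\in\R$. So $L$ is invariant under dilations $f\mapsto f(y\,\cdot)$, its elements are analytic, and they satisfy $f'(x)=O(w(x)/x)$. Integrating from $1$ (from $\infty$ when $c<0$ and $x\ge1$) shows that
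\[
\|f\|=\sup_{x>0}|f(x)|/w(x)
\]
is finite on $L$.

Three lemmas come first. Theorems~\ref{T2} and~\ref{T3} require only Lemma~\ref{L1} with $c>0$ and Lemma~\ref{L2}.

\begin{lem}\label{L1}
Assume Condition~\ref{cond}. For each $\eta>0$ there is $t_0$ such that $|R_t(x)|\le\eta\,w(x)$ whenever $t,tx\ge t_0$. Consequently, under \eqref{growth},
\begin{equation}\label{rem}
\eta_n:=\max_{i\le k}\frac{|R_m(Z_i)|}{w(Z_i)}\to^P0 .
\end{equation}
\end{lem}

\begin{proof}
Consider the approximation to $V$ based at $t$,
\[
V_t(v)=V(t)+a(t)h_\gamma(v/t)+g(t)H(v/t).
\]
It satisfies $V_t(t)=V(t)$ and $(V-V_t)(tx)=g(t)R_t(x)$.

We first compare neighbouring approximations. For any $t_j\to\infty$ and $y_j\in[1/2,2]$, let
\[
f_j(x)=\frac{(V_{t_jy_j}-V_{t_j})(t_jx)}{g(t_j)}
=R_{t_j}(x)-\frac{g(t_jy_j)}{g(t_j)}\,R_{t_jy_j}(x/y_j).
\]
The first expression shows that $f_j\in L$ for large $j$; when $c<0$, note that \eqref{norm} says $V_t(\infty)=V(\infty)$. The second shows that $f_j\to0$ in Lebesgue measure on $[1,2]$. Indeed, the ratio is bounded by \eqref{potter}, and the measurable functions $R_{t_j}$ and $R_{t_jy_j}$ tend to zero pointwise, hence in measure on $[1/2,4]$.

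It follows that $\|f_j\|\to0$. Otherwise, as $L$ is finite-dimensional, a subsequence of $f_j/\|f_j\|$ would converge to an analytic function of norm one that vanishes on $[1,2]$. The sequences were arbitrary, so for large $t$,
\begin{equation}\label{step}
|V_{ty}(v)-V_t(v)|\le\eta\,|g(t)|\,w(v/t),\qquad v>0,\quad 1/2\le y\le2 .
\end{equation}

Now let $t$ and $tx$ be large, with $x\ne1$ (note that $R_t(1)=0$). Put $N=\lceil|\log_2x|\rceil$ and $x_j=x^{j/N}$. We have $g(t)R_t(x)=(V_{tx}-V_t)(tx)$. Telescoping along the points $tx_j$ and using \eqref{step} and \eqref{potter}, we obtain
\[
|R_t(x)|\le\eta\sum_{j=0}^{N-1}\left|\frac{g(tx_j)}{g(t)}\right|w(x/x_j)
\le2\eta\sum_{j=0}^{N-1}w(x_j)\,w(x/x_j)=2\eta N\,w(x).
\]
Applying this with slightly smaller $c$ and $\kappa$ absorbs the logarithmic factor $N$. As $\eta$ is arbitrary, the first claim follows.

Finally, $k=O(A(m)^{-2})$ is bounded by a power of $m$, because $|A|$ is regularly varying. Thus, for large $n$,
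\[
P(\eta_n>\eta)\le P\Bigl(\min_{i\le k}mZ_i<t_0\Bigr)\le ke^{-m/t_0}\to0 .\qedhere
\]
\end{proof}

For $J\subset\{1,\dots,k\}$ write $Z_J=\max_{i\in J}Z_i$, and define
\begin{equation}\label{Tr}
T_rf=\binom{k}{r+1}^{-1}\sum_{|J|=r+1}f(Z_J)
=\frac{r+1}{k}\sum_{i=1}^k\frac{(i-1)\cdots(i-r)}{(k-1)\cdots(k-r)}\,f(Z_{i,k}).
\end{equation}
The two forms agree because $Z_J=Z_{i,k}$ for exactly $\binom{i-1}{r}$ of the sets $J$. The functional $T_r$ is linear and positive, and $T_r1=1$. By max-stability, $\E\,T_rf=\E f((r+1)Z)$.

\begin{lem}\label{L2}
Let $\E f(Z)^2<\infty$. Put $\mu=\E f((r+1)Z)$ and $\psi(Z_1)=\E[f(Z_{\{1,\dots,r+1\}})\mid Z_1]-\mu$. Then $\psi(Z_1)$ is centred and square integrable, and
\[
T_rf=\mu+\frac{r+1}{k}\sum_{i=1}^k\psi(Z_i)+O_P(1/k).
\]
\end{lem}

\begin{proof}
Square integrability follows from $|f(Z_J)|\le\sum_{i\in J}|f(Z_i)|$. The error term is the average over $J$ of $\phi_J=f(Z_J)-\mu-\sum_{i\in J}\psi(Z_i)$. Since $\E[\phi_J\mid Z_i]=0$ for every $i$, we have $\E\,\phi_J\phi_{J'}=0$ when $|J\cap J'|\le1$. The other pairs form a fraction $O(k^{-2})$ of all pairs, so the error has second moment $O(k^{-2})$.
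\end{proof}

\begin{lem}\label{L3}
Let $u_k(s)=U_{\lceil ks\rceil,k}$ and $e_k(s)=\sqrt k\,(u_k(s)-s)$. On a suitable probability space there are Brownian bridges $B_k$ such that, uniformly for $1/(k+1)\le s\le k/(k+1)$:
\begin{enumerate}
\item $e_k(s)-B_k(s)=o_P(1)$;
\item $|e_k(s)|+|B_k(s)|=(s(1-s))^\nu\,O_P(1)$, for each $0<\nu<1/2$;
\item $u_k(s)/s$, $(1-u_k(s))/(1-s)$ and their reciprocals are $O_P(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
A Brownian bridge is H\"older continuous of order $\nu$ and vanishes at 0 and 1, which gives the bound on $B_k$. For the other claims it suffices to consider the points $s_i=i/(k+1)$, because $|s-s_{\lceil ks\rceil}|\le1/k$.

Write $U_{i,k}=S_i/S_{k+1}$, where the $S_i$ are partial sums of i.i.d.\ standard exponential variables. With $\sigma_i=(S_i-i)/\sqrt k$,
\[
e_k(s_i)=\frac{k}{S_{k+1}}\,(\sigma_i-s_i\sigma_{k+1}).
\]
By Donsker's theorem and Skorokhod's representation [Billingsley (1999), Theorems~8.2 and~6.7], the sums can be realized for each $k$ so that $\max_{i\le k+1}|\sigma_i-W(s_i)|\to^P0$, with $W$ a Brownian motion. This gives part~1, with $B_k(s)=W(s)-sW(1)$.

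The inequality of H\'ajek and R\'enyi (1955), the weighted form of Kolmogorov's inequality, gives
\[
P\Bigl(\max_{i\le k+1}|\sigma_i|/s_i^\nu>x\Bigr)\le\frac1{x^2k}\sum_{i\le k+1}s_i^{-2\nu}\le\frac{2}{(1-2\nu)x^2}.
\]
Hence $e_k(s_i)=s_i^\nu O_P(1)$ uniformly in $i$. By the strong law of large numbers, the sequence $S_i/i$ is almost surely bounded away from $0$ and $\infty$. Hence $U_{i,k}/s_i$ and its reciprocal are $O_P(1)$ uniformly in $i$. These bounds concern only the law of the sample, so the symmetry $U\mapsto1-U$ completes parts~2 and~3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Choose $c\in(\gamma,\gamma+1/2)$, positive if $\gamma>-1/2$, and choose $\nu\in(0,1/2)$ with $\nu>1/2-\varepsilon$. Put $t=m$ and $x=Z_{\lceil ks\rceil,k}=z(u_k(s))$ in \eqref{second}. By the mean value theorem, the error in the expansion equals $\mathrm I+\mathrm{II}$, where
\begin{align*}
\mathrm I&=e_k(s)\,q'(\theta)-B_k(s)\,q'(s),\\
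\mathrm{II}&=\sqrt k\,A(m)\bigl\{H(Z_{\lceil ks\rceil,k})-H(z(s))+R_m(Z_{\lceil ks\rceil,k})\bigr\},
\end{align*}
and $\theta$ lies between $s$ and $u_k(s)$. On any fixed interval $[\delta,1-\delta]$, both terms are uniformly $o_P(1)$, by Lemma~\ref{L3}(1), \eqref{rem} and the continuity of $q'$ and $H$.

To treat the ends, note that if $u/s$ and $(1-u)/(1-s)$ lie in $[1/C,C]$, then $z(u)/z(s)\in[C^{-2},C^2]$. This follows from $1/z(s)=\log\{1+(1-s)/s\}$ and $\log(1+C^2y)\le C^2\log(1+y)$ for $y\ge0$. So Lemma~\ref{L3}(3) gives $q'(\theta)=q'(s)O_P(1)$ and $w(Z_{\lceil ks\rceil,k})=w(z(s))O_P(1)$. Also $H(x)-H(y)=O(w(x)+w(y))$, since $H$ differs by a constant from an element of $L$. By Lemma~\ref{L3}(2) and \eqref{rem}, uniformly over the whole range of $s$,
\begin{equation}\label{env}
\mathrm I=(s(1-s))^\nu q'(s)\,O_P(1),\qquad \mathrm{II}=w(z(s))\,O_P(1).
\end{equation}
As $s\downarrow0$, these two envelopes are of order $s^{\nu-1}|\log s|^{-1-\gamma}$ and $|\log s|^\kappa$. As $s\uparrow1$, they are of order $(1-s)^{\nu-1-\gamma}$ and $(1-s)^{-c}$. In each case they are of smaller order than $s^{-1/2-\varepsilon}(1-s)^{-1/2-\gamma-\varepsilon}$. Letting $n\to\infty$ and then $\delta\downarrow0$ proves the theorem.
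\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Choose $\max(\gamma,0)<c<1/2$. Then $\E\,w(Z)^2<\infty$, and $h_\gamma$ and $H$ are $O(w)$. From $\E Z^\xi=\Gamma(1-\xi)$ we get $\E\,h_\xi((r+1)Z)=D_r(\xi)$. Since $H=(h_{\gamma+\rho}-h_\gamma)/\rho$ for $\rho<0$ and $H=\partial h_\gamma/\partial\gamma$ for $\rho=0$, also $\E\,H((r+1)Z)=I_r(\gamma,\rho)$.

By \eqref{Tr}, $(r+1)\beta_r=T_r[V(m\,\cdot)]$. Applying $T_r$ to \eqref{second} therefore gives the exact identity
\begin{equation}\label{key}
\sqrt k\left(\frac{(r+1)\beta_r-b_m}{a_m}-D_r(\gamma)\right)
=\sqrt k\,\{T_rh_\gamma-D_r(\gamma)\}+\sqrt k\,A(m)\,\{T_rH+T_rR_m\}.
\end{equation}
We have $|T_rR_m|\le\eta_nT_rw=o_P(1)$, by \eqref{rem} and because $\E\,T_rw$ is a finite constant. By Lemma~\ref{L2}, $T_rH\to^PI_r(\gamma,\rho)$. So the second term in \eqref{key} tends to $\lambda I_r(\gamma,\rho)$.

By Lemma~\ref{L2} again, the first term is $(r+1)k^{-1/2}\sum_{i\le k}\psi_r(Z_i)+o_P(1)$, where $\psi_r$ is the function $\psi$ for $f=h_\gamma$. It does not depend on $n$. The central limit theorem gives a centred normal limit, jointly for any finite set of indices $r$.

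It remains to identify the covariances. For $M=\max(U_1,\dots,U_{r+1})$,
\[
q(M)-\E\,q(M)=\int_0^1\bigl(s^{r+1}-1_{\{M\le s\}}\bigr)q'(s)\,ds,
\]
and conditioning on $U_1$ yields
\[
\psi_r(Z_1)=\int_0^1\bigl(s-1_{\{U_1\le s\}}\bigr)s^rq'(s)\,ds .
\]
The process $s-1_{\{U_1\le s\}}$ has the covariance function of $B$. Hence the $\psi_r(Z_1)$ have the same covariances as the Gaussian variables $\int_0^1B(s)s^rq'(s)\,ds$, as required. Fubini's theorem applies throughout, because $\int_0^1\sqrt{s(1-s)}\,q'(s)\,ds<\infty$ for $\gamma<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
For $x>1$, the derivative $\partial\log h_\xi(x)/\partial\xi$ is the mean of $\log u$ under the density proportional to $u^{\xi-1}$ on $[1,x]$. It is therefore strictly increasing in $x$. Consequently $\ell_2>\ell_1$, and $h_\xi(3)/h_\xi(2)$ is strictly increasing in $\xi$, so \eqref{est} has at most one solution.

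Put $\Phi(\xi,\alpha,\beta)=(\beta+\alpha D_r(\xi))_{r=0,1,2}$. Then \eqref{est} reads
\[
\Phi\left(\hat\gamma,\frac{\hat a}{a_m},\frac{\hat b-b_m}{a_m}\right)=\left(\frac{(r+1)\beta_r-b_m}{a_m}\right)_{r=0,1,2}.
\]
The derivative of $\Phi$ at $(\gamma,1,0)$ maps $(\Delta,\Lambda,\Xi)$ to $(Q_0,Q_1,Q_2)$ exactly when
\[
Q_0=D_0'(\gamma)\Delta+D_0(\gamma)\Lambda+\Xi,\qquad
\frac{Q_r-Q_0}{d_r}=\ell_r\Delta+\Lambda,\quad r=1,2 .
\]
As $\ell_2\ne\ell_1$, this linear system has the unique solution displayed in the theorem. Thus $\Phi$ has a smooth inverse near $\Phi(\gamma,1,0)$. By Theorem~\ref{T2}, the estimators exist and are given by this inverse with probability tending to one. The delta method finishes the proof.
\end{proof}

\section*{Appendix: The normalization and the weight in Theorem~\ref{T1}}

\paragraph{The normalization \eqref{norm} can be arranged.}
Let $\gamma<0$ and take $c=1$. The linear functional $f\mapsto f(\infty)$ is continuous on the finite-dimensional space $L$. So \eqref{step} gives $V_{2t}(\infty)-V_t(\infty)=o(g(t))$. Moreover, $V_t(\infty)-V(t)=O(a(t))\to0$, and $\sum_{j\ge0}|g(2^jt)|=O(|g(t)|)$ by the first inequality in \eqref{potter}. Summing over the points $2^jt$ shows that $V(\infty)$ is finite and that $V(\infty)-V_t(\infty)=o(g(t))$. Since $H(\infty)>0$, the function
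\[
A(t)+\frac{V(\infty)-V_t(\infty)}{a(t)H(\infty)}
\]
is asymptotically equivalent to $A(t)$. Used in place of $A$, it satisfies Condition~\ref{cond} and \eqref{norm}.

\paragraph{The printed weight fails when $\varepsilon+\rho\le0$.}
Take $s=k/(k+1)$, so that $\lceil ks\rceil=k$ and $z(s)\sim k$. In the expansion, move the term containing $H$ to the left and divide by $k^{1/2+\gamma}$. By \eqref{env}, $\mathrm{II}=O_P(k^c)$ with $c<\gamma+1/2$. The left-hand side therefore becomes
\[
h_\gamma(Z_{k,k}/k)-h_\gamma(z(s)/k)+o_P(1).
\]
This converges in distribution to $G_\gamma$, because $Z_{k,k}/k$ is unit Fr\'echet. The bridge term becomes $k^{-1/2-\gamma}q'(s)B_k(s)$, which is asymptotically standard normal for any choice of the bridges. The printed error term becomes $k^{\rho+\varepsilon}o_P(1)=o_P(1)$. The printed expansion would thus force $G_\gamma$ to be the standard normal distribution, whereas $G_\gamma(0)=1/e$. The same argument shows that $\varepsilon=0$ is not allowed in Theorem~\ref{T1}.

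\end{document}
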